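# A Short Convergence Proof for a Stochastic Newton Method for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the local convergence rate theorem of Wang, Wang and Zhang for their stochastic Newton method. As in their theorem, the Jacobian is Lipschitz continuous, the sampled Jacobians have uniformly bounded inverses, the sampled residuals are bounded, and the oracles are eventually unbiased with bounded Jacobian noise. The fallback step size and the forcing terms are small, the line search tolerances are summable, and the batches grow fast enough. Taking the sampled residual as merit function, we obtain from one inequality both the convergence of the whole sequence to its accumulation point and the acceptance of unit steps. The rate is r-linear, and r-superlinear if the forcing terms tend to zero, with the original error bound. These conclusions hold almost surely whenever the original probability bound is positive.

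*Mathematics subject classification:* 65H10, 49M15, 90C15.

*Key words:* Nonlinear equations, Inexact Newton method, Sampled residual, Almost sure convergence, Superlinear convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a continuously differentiable map whose values and Jacobians can only be sampled. For the equation

$$F(x)=\mathbb E[f(x,\xi)]=0, \tag{1.1}$$

Wang, Wang and Zhang [9] proposed an inexact Newton method that tests the unit step once and takes a preset shorter step if the test fails. Their analysis culminates in [9, Theorem 5.2], which gives an explicit error bound and r-linear or r-superlinear convergence with a prescribed probability. Our purpose is to prove that theorem more simply.

The original proof follows the scheme of Milzarek *et al.* [5]. It first shows that $F(x^k)\to0$ by a descent estimate in expectation. It then shows that an accumulation point $x^*$ is an isolated root, and applies a lemma of Moré and Sorensen [6] to get $x^k\to x^*$. To verify the line search test, it passes from the residual at the trial point to the distance from $x^*$, and back to the current residual through $\mathcal JF(x^*)^{-1}$. This round trip produces most of the constants in the theorem.

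The closest later work we know is by Dvurechensky *et al.* [2], who study a related semismooth method for strongly convex minimization with exact linear solves. They obtain almost sure superlinear convergence by showing that only finitely many batches are inaccurate, and we use the same device. Their result does not cover general systems (1.1), and their verification of the test [2, Lemma 3.7] also passes through the distance to the solution.

Our starting point is that the method of [9] reuses its test batch at the next iteration. The test therefore compares consecutive terms of one scalar sequence, the *sampled* residual norms, and we estimate that sequence directly. With the fallback step size, the estimate makes the sampled residuals summable, so the path has finite length. With the unit step size, it becomes the line search test itself. Table 1.1 compares the two proofs.

**Table 1.1:** Two proofs of [9, Theorem 5.2].

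| Task | Proof in [9] | This paper |
|---|---|---|
| Accuracy of the batches | Products of conditional probabilities | Borel–Cantelli lemma |
| $F(x^k)\to0$ | Descent in expectation, Fatou's lemma | Inequality (2.7) with the fallback step |
| $x^k\to x^*$ | Isolated root, Moré–Sorensen lemma | The steps are summable |
| Unit steps are accepted | Residual to distance and back | Inequality (2.7) with the unit step |
| Error bound | Newton error estimate, induction | The same |

The deterministic ingredients are classical. A residual recursion followed by a Cauchy argument is the standard treatment of damped Newton methods; see Polyak and Tremba [7]. Forcing terms are due to Dembo, Eisenstat and Steihaug [1]. Residual-based acceptance of inexact steps was analyzed by Eisenstat and Walker [3], and summable line search tolerances appear in Li and Fukushima [4]. The comparison sequence in the error bound and the induction for it come from [9]. We invoke no lemma proved in [9]. Beyond elementary facts we use only the matrix Bernstein inequality [8], whose limited role is explained in Remark 4.2.

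**Organization.** Section 2 recalls the method and proves the basic inequality. Section 3 applies it to global convergence. Section 4 proves the main theorem and does not use Section 3. Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathcal JF$ for the Jacobian, and $\ell^1_+$ for the set of nonnegative summable sequences. Our $L$, $m$ and $M$ are the constants $L'$, $m_G$ and $M_F$ (or $\bar M_F$) of [9].

## 2. The Stochastic Newton Method for (1.1)

Let $\mathcal Z(x,t)\in\mathbb R^n$ and $\mathcal G(x,s)\in\mathbb R^{n\times n}$ be jointly measurable oracles for $F(x)$ and $\mathcal JF(x)$. Iteration $k$ has batches $t^k$ and $s^k$ of preset sizes $n_F^k$ and $n_G^k$. All samples in all batches are mutually independent. Put

$$F_{t^k}(x)=\frac1{n_F^k}\sum_{i=1}^{n_F^k}\mathcal Z(x,t_i^k),\qquad F_k=F_{t^k}(x^k),\qquad G_k=\frac1{n_G^k}\sum_{j=1}^{n_G^k}\mathcal G(x^k,s_j^k).$$

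**Algorithm 2.1** ([9]). Fix $x^0$, $c\in(0,1/2)$, $\eta\in[0,1)$, and sequences $\eta_k\in[0,\eta]$, $\varepsilon_k\ge0$, $\alpha_k\in(0,1)$. For $k=0,1,\dots$:

1. Choose $d^k$, as a measurable function of $t^0,s^0,\dots,t^k,s^k$, with
$$\|F_k+G_kd^k\|\le\eta_k\|F_k\|. \tag{2.1}$$
2. Draw $t^{k+1}$. Set $x^{k+1}=x^k+d^k$ if
$$\|F_{t^{k+1}}(x^k+d^k)\|\le(1-c)\|F_k\|+\varepsilon_k, \tag{2.2}$$
and $x^{k+1}=x^k+\alpha_kd^k$ otherwise.

We keep the labels of [9] for the assumptions.

**Assumption 2.1.**

- **(A1)** $F$ is continuously differentiable.
- **(A2)** $\mathcal JF$ is Lipschitz continuous with constant $L>0$.
- **(A3)** There are $\sigma_F,\sigma_G>0$ and $\mu_F^k,\mu_G^k\ge0$ such that, for all $x,k,i,j$, the variables $Z=\mathcal Z(x,t_i^k)$ and $H=\mathcal G(x,s_j^k)$ satisfy
$$\|\mathbb EZ-F(x)\|\le\mu_F^k,\qquad \mathbb E\|Z-\mathbb EZ\|^2\le\sigma_F^2,$$
$$\|\mathbb EH-\mathcal JF(x)\|\le\mu_G^k,\qquad \mathbb E\|H-\mathbb EH\|^2\le\sigma_G^2.$$
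- **(B1)** There is $m>0$ with $\|G_kv\|\ge m\|v\|$ for all $k$ and $v$.

Assumption 2.1 is in force throughout. Each theorem also uses one of the following bounds, with a constant $M>0$.

- **(B2)** $\mathbb E\|F_k\|^2\le M^2$ for all $k$.
- **(B2′)** $\|F_k\|\le M$ almost surely for all $k$.

With $\bar\eta=(1+\eta)/m$, the constant step size rule of [9] is

$$\alpha_k\equiv\bar\alpha\le\min\Big\{\frac{c}{1-\eta},\ \frac{2(1-\eta)}{3LM\bar\eta^2}\Big\}. \tag{2.3}$$

We use two elementary facts. First, (A1) and (A2) give

$$\|F(y)-F(x)-\mathcal JF(x)(y-x)\|\le\tfrac L2\|y-x\|^2. \tag{2.4}$$

Second, telescoping shows that for nonnegative sequences,

$$v_{k+1}\le(1-w_k)v_k+b_k\quad(k\ge l)\quad\Longrightarrow\quad\sum_{k=l}^Nw_kv_k\le v_l+\sum_{k=l}^Nb_k. \tag{2.5}$$

Define the sampled residual and the sampling errors by

$$u_k=\|F_k\|,\qquad g_k=\|G_k-\mathcal JF(x^k)\|,\qquad e_{k+1}=\max_{\alpha\in\{\alpha_k,1\}}\|(F_{t^{k+1}}-F)(x^k+\alpha d^k)\|,$$

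and $e_0=\|F_0-F(x^0)\|$. Then $\|F_k-F(x^k)\|\le e_k$, whichever step was taken. Both trial points are independent of $t^{k+1}$, and variances of independent vectors add. Bounding the maximum of two squares by their sum, we get from (A3)

$$\mathbb E e_k^2\le2\big(\sigma_F^2/n_F^k+(\mu_F^k)^2\big). \tag{2.6}$$

**Lemma 2.1.** *We have $\|d^k\|\le\bar\eta u_k$. For $\alpha\in\{\alpha_k,1\}$,*

$$\|F_{t^{k+1}}(x^k+\alpha d^k)\|\le\big(1-\alpha+\alpha q_k(\alpha)\big)u_k+e_k+e_{k+1}, \tag{2.7}$$

*where $q_k(\alpha)=\eta_k+\bar\eta g_k+\frac12\alpha L\bar\eta^2u_k$.*

*Proof.* By (B1) and (2.1), $m\|d^k\|\le\|G_kd^k\|\le(1+\eta)u_k$. Next,

$$F(x^k)+\alpha\mathcal JF(x^k)d^k=(F(x^k)-F_k)+(1-\alpha)F_k+\alpha(F_k+G_kd^k)+\alpha(\mathcal JF(x^k)-G_k)d^k.$$

The four terms have norms at most $e_k$, $(1-\alpha)u_k$, $\alpha\eta_ku_k$ and $\alpha\bar\eta g_ku_k$. By (2.4), the left side differs from $F_{t^{k+1}}(x^k+\alpha d^k)$ by at most $\frac12L\alpha^2\bar\eta^2u_k^2+e_{k+1}$. □

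## 3. Global Convergence

Taking expectations in Lemma 2.1 gives global convergence. Let $\hat\sigma_G^2$ bound the variance of the Jacobian oracle in the Frobenius norm; $\hat\sigma_G=\sqrt n\,\sigma_G$ is always admissible. The samples drawn before $s^k$ determine $x^k$ and $u_k$. Conditionally on them, the mean of $g_k$ is at most

$$\nu_k:=\hat\sigma_G(n_G^k)^{-1/2}+\mu_G^k.$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $(\varepsilon_k)_k,(\mu_F^k)_k,((n_F^k)^{-1/2})_k\in\ell^1_+$.*

(i) *If (B2) holds, $\sum_k\alpha_k=\infty$, and $(\alpha_k^2)_k,((\mu_G^k)^2)_k,(1/n_G^k)_k\in\ell^1_+$, then $\liminf_k\mathbb E\|F(x^k)\|=0$, and $\liminf_k\|F(x^k)\|=0$ almost surely.*

(ii) *If (B2′) and (2.3) hold and $\bar\eta\nu_k\le(1-\eta)/3$ for all $k$, then $\sum_k\mathbb E\|F(x^k)\|<\infty$, and $(x^k)_k$ converges almost surely to a solution of (1.1).*

*Proof.* Put $U_k=\mathbb Eu_k\le M$, $w_k=\min\{c,(1-\eta)\alpha_k\}$ and $b_k=\varepsilon_k+\mathbb Ee_k+\mathbb Ee_{k+1}$. By (2.6), $(b_k)_k\in\ell^1_+$. Using (2.2) when the test succeeds and (2.7) when it fails, we obtain

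$$U_{k+1}\le(1-w_k)U_k+\bar\eta\alpha_k\nu_kU_k+\tfrac12L\bar\eta^2\alpha_k^2\,\mathbb Eu_k^2+b_k. \tag{3.1}$$

In case (i), the last three terms are summable, because $\alpha_k\nu_k\le\alpha_k^2+\nu_k^2$. Since $w_k\ge c(1-\eta)\alpha_k$ and $\|F(x^k)\|\le u_k+e_k$, (2.5) gives $\mathbb E\sum_k\alpha_k\|F(x^k)\|<\infty$. Both claims follow from $\sum_k\alpha_k=\infty$.

In case (ii), $w_k=(1-\eta)\bar\alpha$, and each of the two middle terms in (3.1) is at most $w_kU_k/3$. Hence (2.5) gives $\mathbb E\sum_k(u_k+e_k)<\infty$. The claims follow from $\|x^{k+1}-x^k\|\le\bar\eta u_k$ and $\|F(x^k)\|\le u_k+e_k$. □

**Remark 3.1.** Part (i) is [9, Theorem 3.1]. Part (ii) contains [9, Theorems 3.2 and 5.1], provided the variance in the batch condition [9, (3.16)] is measured in the Frobenius norm. With the induced norm, that condition is insufficient for [9, Theorem 3.2], as Example A.1 shows. The main theorem below needs no such proviso.

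## 4. Local Convergence

Let $\delta_k\in(0,1/2)$ and $(\varepsilon_k)_k\in\ell^1_+$, and let $\gamma_k>0$ be nonincreasing with limit zero. Fix an index $\hat l$ and put $\beta_k=\gamma_k^{(k-\hat l)/2}$ for $k\ge\hat l$. Then $\beta_k\to0$ and $\beta_{k+1}\le\sqrt{\gamma_k}\,\beta_k$.

**Assumption 4.1.** There is $\bar\lambda>0$ such that, for $k\ge\hat l$, we have $\mu_F^k=\mu_G^k=0$ and $\|\mathcal G(x^k,s_j^k)-\mathcal JF(x^k)\|\le\bar\lambda$ for all $j$.

As in [9], the batch sizes are related to accuracy levels $\lambda_F^k,\lambda_G^k>0$ by

$$n_F^k\ge\frac{\sigma_F^2}{\delta_k(\lambda_F^k)^2},\qquad n_G^k\ge\log\Big(\frac{2n}{\delta_k}\Big)\Big(\frac{2\sigma_G^2}{(\lambda_G^k)^2}+\frac{2\bar\lambda}{3\lambda_G^k}\Big),\qquad k\ge\hat l. \tag{4.1}$$

The conclusions of [9, Theorem 5.2] are obtained with probability at least

$$\delta^*=\prod_{k\ge\hat l}(1-2\delta_k)(1-\delta_k)\le\exp\Big(-\sum_{k\ge\hat l}\delta_k\Big).$$

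If $\sum_k\delta_k=\infty$, then $\delta^*=0$ and there is nothing to prove. We therefore assume $\sum_k\delta_k<\infty$, and prove the conclusions with probability one.

**Lemma 4.1.** *Suppose that Assumptions 2.1 and 4.1 hold and $\sum_k\delta_k<\infty$. Almost surely, for all large $k$, we have $e_k\le\lambda_F^k$ and $g_k\le\lambda_G^k$ for every choice of levels satisfying (4.1).*

*Proof.* It suffices to treat the smallest admissible levels. These give equality in (4.1) and are deterministic. Markov's inequality and (2.6) give $\mathbb P(e_k>\lambda_F^k)\le2\delta_k$.

Now condition on the samples drawn before $s^k$. Lemma A.1, applied to the matrices $\mathcal G(x^k,s_j^k)-\mathcal JF(x^k)$ with $R=\bar\lambda$, $V=n_G^k\sigma_G^2$ and $t=n_G^k\lambda_G^k$, gives $\mathbb P(g_k>\lambda_G^k)\le\delta_k$. The Borel–Cantelli lemma completes the proof. □

We can now state the main theorem.

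**Theorem 4.1.** *Suppose that Assumptions 2.1 and 4.1, (B2′) and (2.3) hold, and that $\sum_k\delta_k<\infty$. Then almost every trajectory has the following property.*

*Let $x^*$ be an accumulation point and $\kappa=\|\mathcal JF(x^*)\|/m$. Suppose that (4.1) holds, that $\lambda_G^k\to0$, and that for $k\ge\hat l$,*

$$\kappa\eta_k\le\tfrac13,\qquad \kappa(\lambda_F^k+\lambda_F^{k+1})\le\varepsilon_k,\qquad \lambda_F^k\le\tfrac12m\beta_k^2. \tag{4.2}$$

*Then $x^k\to x^*$ and $F(x^*)=0$. There is $l_\circ\ge\hat l$ such that, for all $k\ge l_\circ$, the unit step is accepted and*

$$\|x^k-x^*\|\le\tau_k, \tag{4.3}$$

*where*

$$\tau_{l_\circ}=\max\{\|x^{l_\circ}-x^*\|,\beta_{l_\circ}\},\qquad\tau_{k+1}=\max\{(\theta_k+\beta_k)\tau_k,\ \beta_{k+1}\},$$

$$\theta_k=\frac1m\Big(\lambda_G^k+\eta_k\|\mathcal JF(x^*)\|+\frac{L(1+\eta_k)}2\|x^k-x^*\|\Big).$$

*Moreover, $\limsup_k\tau_{k+1}/\tau_k\le\kappa\limsup_k\eta_k\le1/3$. Thus the convergence is r-linear, and it is r-superlinear if $\eta_k\to0$.*

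*Proof.* Fix a trajectory on which (B2′) and the conclusion of Lemma 4.1 hold. Then $e_k\to0$ and $g_k\to0$. The rest of the proof is deterministic.

*Step 1: $\kappa\ge1$.* By (B1), $m\le\|G_k\|\le\|\mathcal JF(x^k)\|+g_k$. Passing to the limit along a subsequence converging to $x^*$ gives $\kappa\ge1$. So (4.2) yields, for large $k$,

$$\eta_k\le\tfrac13,\qquad e_k+e_{k+1}\le\varepsilon_k. \tag{4.4}$$

*Step 2: the iterates converge.* By (2.3) and (B2′), $\frac12\bar\alpha L\bar\eta^2u_k\le\frac13$. Hence $q_k(\bar\alpha)\le\frac23+\bar\eta g_k\le\frac34$ for large $k$. Use (2.2) when the test succeeds, and (2.7) with (4.4) when it fails. In both cases, for large $k$,

$$u_{k+1}\le\big(1-\min\{c,\bar\alpha/4\}\big)u_k+\varepsilon_k.$$

By (2.5), $\sum_ku_k<\infty$. Since $\|x^{k+1}-x^k\|\le\bar\eta u_k$, the iterates converge, necessarily to $x^*$. Since $\|F(x^k)\|\le u_k+e_k\to0$, we have $F(x^*)=0$.

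*Step 3: unit steps are accepted.* As $u_k,g_k\to0$, we have $\limsup_kq_k(1)\le\frac13<1-c$. Thus (2.7) with $\alpha=1$, together with (4.4), gives (2.2) for large $k$. Choose $l_\circ\ge\hat l$ so that (2.2) and the bounds of Lemma 4.1 hold for all $k\ge l_\circ$.

*Step 4: the rate.* Let $k\ge l_\circ$ and $a_k=\|x^k-x^*\|$. Expanding $F$ by (2.4), first at $x^k$ and then at $x^*$, gives

$$\|G_k(x^k-x^*)-F_k\|\le g_ka_k+\tfrac L2a_k^2+e_k,\qquad u_k\le\|\mathcal JF(x^*)\|a_k+\tfrac L2a_k^2+e_k.$$

By (B1), (2.1) and (4.2),

$$a_{k+1}\le\frac{\|G_k(x^k-x^*)-F_k\|+\eta_ku_k}{m}\le\theta_ka_k+\frac{2e_k}{m}\le\theta_ka_k+\beta_k^2.$$

By definition, $\beta_k\le\tau_k$. So $a_k\le\tau_k$ implies $a_{k+1}\le(\theta_k+\beta_k)\tau_k\le\tau_{k+1}$, which proves (4.3) by induction. Finally,

$$\tau_{k+1}/\tau_k\le\max\{\theta_k+\beta_k,\sqrt{\gamma_k}\}=\kappa\eta_k+o(1).\qquad\square$$

**Remark 4.1.** Theorem 4.1 contains [9, Theorem 5.2] in full. The hypotheses of that theorem include Assumptions 2.1 and 4.1, (B2′), (2.3), (4.1), and

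$$\eta_k<\frac{\min\{1,m\}}{3\|\mathcal JF(x^*)\|},\qquad\lambda_G^k<\frac{\varepsilon_k}2,\qquad\lambda_F^k=\min\{\lambda_k^\circ,\lambda_{k-1}^\circ\},$$

where, in our notation,

$$\lambda_k^\circ=\min\Big\{\frac{\varepsilon_k}{2-c+2\kappa+(6L+2)/m^2},\ \frac{m\beta_k^2}2\Big\}.$$

The first two conditions give $\kappa\eta_k\le1/3$ and $\lambda_G^k\to0$. Both $\lambda_F^k$ and $\lambda_F^{k+1}$ are at most $\lambda_k^\circ$, which gives the rest of (4.2). The bound (4.3) is exactly [9, (5.3)].

We did not use the batch condition [9, (3.16)], the nonsingularity of $\mathcal JF(x^*)$, or the two restrictions involving $\|\mathcal JF(x^*)^{-1}\|$. Nonsingularity in fact follows from (B1), since $G_k\to\mathcal JF(x^*)$.

**Remark 4.2.** Under the hypotheses of [9], the Bernstein inequality serves only to put $\lambda_G^k$, rather than $g_k$, into $\theta_k$. Indeed, (4.1) and $\lambda_G^k<\varepsilon_k/2$ give $\sum_k1/n_G^k<\infty$. Since $\mathbb Eg_k^2\le n\sigma_G^2/n_G^k$ for $k\ge\hat l$, it follows that $g_k\to0$ almost surely. Steps 1–4 then apply with $g_k$ in place of $\lambda_G^k$, so both convergence rates follow from second moments alone.

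## 5. Conclusions

The line search of Algorithm 2.1 is a condition on sampled residuals, and the analysis becomes short when it is carried out in those terms. Inequality (2.7), used once for each of the two step sizes, gives convergence of the iterates and acceptance of unit steps. The usual Newton error estimate then yields the local rate theorem of [9], under a subset of its hypotheses and with probability one whenever its probability bound is positive.

## Appendix

**Lemma A.1** (Tropp [8, Theorem 1.6]). *Let $X_1,\dots,X_N$ be independent random $n\times n$ matrices with $\mathbb EX_j=0$, $\|X_j\|\le R$ almost surely, and $\sum_j\mathbb E\|X_j\|^2\le V$. For $t>0$,*

$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).$$

The variance parameter in [8] is $\max\{\|\sum_j\mathbb EX_jX_j^T\|,\|\sum_j\mathbb EX_j^TX_j\|\}$, which is at most $V$.

The following example is needed only for Remark 3.1.

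**Example A.1.** Let $N=10^4$, let each sample $s$ be uniform on $\{1,\dots,2N\}$, and index the coordinates of $\mathbb R^n$ by the $N$-element subsets $A$ of this set. Let $D(s)$ be diagonal, with entry $-1$ at $A$ if $s\in A$ and $+1$ otherwise. Take $F(x)=x$, evaluated exactly, and

$$\mathcal G(x,s)=I+\tfrac34\chi(x)D(s).$$

Here $\chi:\mathbb R^n\to[0,1]$ is continuous, equals $1$ for $\|x\|\le1$, and vanishes for $\|x\|\ge2$. Set $c=\frac14$, $\eta_k=\eta=\bar\alpha=\frac12$, $\varepsilon_k=0$, $n_F^k=(k+1)^4$, $n_G^k=N$ and $\|x^0\|=1$.

The oracle is unbiased, with $m=\frac14$, $\bar\eta=6$ and $\sigma_G=\frac34$. Thus $2\sigma_G/\sqrt N<(1-\eta)/(3\bar\eta)$, so [9, (3.16)] holds in the induced norm. Choose the directions as follows.

- If $\|x^k\|\le1$, the batch lies in some $A$, and the corresponding coordinate vector $v$ satisfies $G_kv=v/4$. Both directions $d^k=-G_k^{-1}x^k\pm2\|x^k\|v$ satisfy (2.1). The two points $x^k+d^k/2$ are $2\|x^k\|$ apart, so we can choose the sign with $\|x^k+d^k/2\|\ge\|x^k\|$. By convexity, $\|x^k+d^k\|\ge\|x^k\|$ as well.
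- If $\|x^k\|>1$, take $d^k=-\rho G_k^{-1}x^k$ with the least $\rho\in\{\frac12,\frac34,1\}$ for which neither trial point is zero.

The norm decreases when $\|x^k\|\ge2$ and never grows by more than a factor $7$. Hence (B2′) holds with $M=14$, and (2.3) holds because $L>0$ can be arbitrarily small. The iterates are never zero, and their norm never decreases from a point of the unit ball. Therefore $F(x^k)\not\to0$ on every trajectory.
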